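# An exact Wilks theorem for overparameterized ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood-ratio confidence intervals for neural networks are calibrated with the $\chi^2(1)$ distribution. We determine the actual null distribution for fully trained ReLU networks with one hidden layer of unrestricted width, weight decay, and inputs on a sphere of dimension $d\ge2$. In the Gaussian white noise model, under any amount of undersmoothing, the penalized likelihood-ratio statistic converges at most inputs to $\frac{3}{d+3}\chi^2(1)$. The limit depends neither on the true function nor on the weight decay. The usual intervals are therefore too long by a factor $\sqrt{(d+3)/3}$. Rescaling the threshold gives asymptotically exact coverage, with a length arbitrarily close in order to the minimax estimation rate. The rescaled threshold remains valid in regression with randomly sampled inputs.

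## 1 Introduction

Sluijterman, Cator and Heskes (2023) proposed DeepLR, which quantifies the uncertainty of a network prediction by inverting a likelihood-ratio test. A candidate value is accepted if the network can be forced through it at a small cost in likelihood.

The method needs a threshold for that cost. Its authors use a $\chi^2(1)$ quantile, which they derive from regularity conditions that include convergence of the fitted weights. They note that they cannot verify these conditions, and they ask for a more general distribution theory that accounts for regularization.

**Contribution.** We answer this question for shallow ReLU networks with weight decay. A Wilks phenomenon does hold, in that the limit is free of nuisance parameters, but the limit is $\frac3{d+3}\chi^2(1)$. Both layers are optimized, the width is unrestricted, and we assume nothing about the fitted weights or the Hessian. We also find the shape of the profile likelihood, and hence the length of the intervals. To our knowledge, this is the first exact null distribution for such a test in an overparameterized network that learns its features.

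**Organisation.** Section 2 states the results, explains the constant, and discusses related work. Section 3 gives the consequences for confidence intervals, and Section 4 discusses limitations. The proofs are in Appendix A.

## 2 The likelihood-ratio statistic of a wide network

### 2.1 Problem formulation

Inputs lie on the unit sphere $\mathbb S\subset\mathbb R^{d+1}$, with uniform probability measure $dx$. We consider the networks
$$f_\theta(x)=w_0\cdot x+\sum_{j=1}^m a_j\,(w_j\cdot x)_+ ,$$
and let $\Theta$ contain the parameters for all widths $m$. We use two observation models.

- *White noise.* We observe $dY=f_0\,dx+n^{-1/2}dW$, with $W$ standard Gaussian white noise. The loglikelihood is $l(\theta)=n\int f_\theta\,dY-\frac n2\int f_\theta^2\,dx$.
- *Regression.* We observe $Y_i=f_0(X_i)+\varepsilon_i$ for $i\le n$, with independent uniform $X_i$ and standard normal $\varepsilon_i$. The loglikelihood is $l(\theta)=-\frac12\sum_i(Y_i-f_\theta(X_i))^2$.

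Training with weight decay $\lambda=\lambda_n>0$ maximizes
$$l_\lambda(\theta)=l(\theta)-\frac\lambda2\sum_{j\ge1}\big(a_j^2+|w_j|^2\big).$$
The statistic for the hypothesis $f_0(x)=c$ is
$$T_x(c)=2\Big(\sup_{\theta\in\Theta}l_\lambda(\theta)-\sup_{\theta\in\Theta:\,f_\theta(x)=c}l_\lambda(\theta)\Big).$$
In regression, any fixed width $m\ge n+1$ gives the same statistic, by Carathéodory's theorem. We define a resolution $h$ and an effective dimension $k$ by
$$h^{3/2}=2\lambda/\sqrt n,\qquad k=h^{-d}.$$
Throughout, $X_0$ is a uniform test input, independent of the data.

### 2.2 Distribution of the test statistic

We assume:

- **A1:** $d\ge2$ is fixed.
- **A2:** $f_0(x)=w\cdot x+\int(u\cdot x)_+\,\mu^*(du)$, where the signed measure $\mu^*$ on $\mathbb S$ consists of finitely many atoms and a part with bounded density.
- **A3:** $\lambda=o(n^{d/(2d+3)})$.

A2 covers every finite network and every even function in $C^{d+2}(\mathbb S)$. A3 is an undersmoothing condition. In the white noise model, $\hat f$ denotes the trained network, that is, the unique maximizer of the penalized loglikelihood when infinite width is allowed.

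**Theorem 1.** *Assume A1–A3 in the white noise model. Then the following hold as $n\to\infty$.*

*(i) The null distribution is $\frac3{d+3}\chi^2(1)$ at most inputs:*
$$\int_{\mathbb S}\sup_{z}\Big|\mathbb P\big(T_x(f_0(x))\le z\big)-\mathbb P\Big(\tfrac3{d+3}\chi^2(1)\le z\Big)\Big|\,dx\to0 .$$

*(ii) There is a constant $V\in(0,\infty)$, depending only on $d$, such that with $\sigma_n^2=Vk/n$ and for every $M$,*
$$\sup_{|z|\le M}\Big|T_{X_0}\big(\hat f(X_0)+z\sigma_n\big)-\tfrac3{d+3}z^2\Big|\to0\quad\text{in probability.}$$

For sampled inputs we prove the half of this statement that guarantees coverage.

**Theorem 2.** *In the regression model, let $d\ge2$ and let $f_0$ be as in A2 with an arbitrary finite signed measure $\mu^*$. Suppose that $n^{(d-1)/(2d+1)}\ll\lambda\ll n^{d/(2d+3)}$. Then, for every $z$,*
$$\int_{\mathbb S}\Big[\mathbb P\Big(\tfrac3{d+3}\chi^2(1)\le z\Big)-\mathbb P\big(T_x(f_0(x))\le z\big)\Big]_+dx\to0 .$$

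### 2.3 High-level idea

Measure errors in units of $\sqrt{k/n}$, and add $\xi$ times the error at $x$ to the training objective. Suppose that the error is $\mathcal N(0,V)$ and that the added term moves it by $L\xi$. Then the statistic has law $(V/L)\chi^2(1)$. The proof has three parts.

*The ratio.* On average over $x$, $Vk$ is the squared norm of a fit to pure noise and $Lk$ is its inner product with the noise. These differ by the penalty. The optimal objective value scales as $\lambda^{-2d/3}$, and differentiating this law shows that the penalty is $d/3$ times the squared norm. Hence $V/L=3/(d+3)$.

*Coarse scales.* A local average of the network around $x$ involves all neurons whose kink passes near $x$. For $d\ge2$ these are spread over a whole hypersurface of weights. This averaging gives normality and a linear response.

*Fine scales.* The main difficulty is to show that the network cannot meet the constraint more cheaply with a narrow spike at $x$. We prove that the active neurons rarely form large clusters or leave large holes. This localizes the response, and Stein's identity then bounds it scale by scale.

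### 2.4 Related work

*Wilks phenomena* beyond the setting of Wilks (1938) are known for semiparametric models (Murphy and van der Vaart, 1997), monotone functions (Banerjee and Wellner, 2001), and high-dimensional logistic regression (Sur et al., 2019). Convex constraints alone do not guarantee $\chi^2(1)$ calibration (Batlle et al., 2023). The closest result is that of Shang and Cheng (2013), who obtain a scaled $\chi^2(1)$ limit for the value of a smoothing spline. Their proof linearizes an estimator with a quadratic penalty. Weight decay in both layers acts as an $\ell_1$ penalty, to which that linearization does not apply.

*Inference for networks* has been studied with frozen random hidden weights (Ballarin et al., 2026). Kuzborskij and Abbasi Yadkori (2025) bound the fluctuation of a trained predictor around its mean. Neither gives the law of the statistic considered here.

*The convex description* of wide networks that we use is developed by Bach (2017) and Parhi and Nowak (2023), among others. The latter show that the minimax root-mean-square rate for $d$-dimensional inputs is $n^{-(d+3)/(4d+6)}$, up to logarithms.

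*Our probabilistic tools* include Stein's identity for the lasso (Zou et al., 2007) and the second-order Poincaré inequality (Chatterjee, 2009; Nourdin et al., 2009). Lemma 6 localizes the idea of Bellec and Zhang (2021) of controlling the size of a lasso model through the fluctuations in Stein's identity.

## 3 Consequences for confidence intervals

The function $T_x$ is convex, so its sublevel sets are intervals. Define
$$\mathrm{CI}^*(x)=\Big\{c: T_x(c)\le\tfrac3{d+3}\chi^2_{1-\alpha}(1)\Big\}.$$
Under Theorem 1, the coverage of $\mathrm{CI}^*(x)$ tends to $1-\alpha$ outside a set of inputs of vanishing measure. Its endpoints at $X_0$ are $\hat f(X_0)\pm z_{1-\alpha/2}\sigma_n(1+o_P(1))$, and $V$ never has to be estimated. For $\lambda=n^{d/(2d+3)}/r_n$ the length has order
$$r_n^{d/3}\,n^{-(d+3)/(4d+6)},$$
where $r_n\to\infty$ may grow arbitrarily slowly.

The uncorrected threshold is conservative, increasingly so in higher dimension:

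| $d$ | Limiting coverage at nominal 95% | Length relative to $\mathrm{CI}^*$ |
|---|---|---|
| 2 | 98.9% | 1.29 |
| 3 | 99.4% | 1.41 |
| 9 | 99.99% | 2.00 |

Under Theorem 2, $\mathrm{CI}^*$ has asymptotic coverage at least $1-\alpha$ at most inputs.

## 4 Discussion and conclusion

In this setting, overparameterization changes Wilks' theorem by a single explicit factor. The results have three main limitations.

First, they concern global optima of the penalized loglikelihood with known noise level. The DeepLR algorithm approximates the constrained fit by interpolation and leaves the penalty out of its statistic. Second, the guarantees hold at most inputs, not at each prescribed input. Third, the exact law is proved in white noise. For sampled inputs we prove validity of the corrected threshold, but not exactness.

### 4.1 Future work

- Extending Lemma 8 to sampled inputs would make Theorem 2 exact.
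- For non-uniform inputs, the constant may depend on $x$.
- Deeper networks and classification are not covered by our argument.

## Appendix A: Proofs of the theorems

### A.1 Notation and tools

We write $\|\cdot\|$ for the $L^2$ norm, $\|\cdot\|_1$ for the $L^1$ or total variation norm, and $\|\cdot\|_{(p)}$ for the $L^p(\mathbb P)$ norm. The norm $\|\cdot\|_{\rm Lip}$ includes the supremum norm. Implicit constants may depend on $d$, $f_0$ and $p$. Even functions are identified with functions on $\mathbb M=\mathbb S/\pm$.

**Reduction.** Put $\beta_x(u)=|u\cdot x|$, $K\mu(x)=\int\beta_x\,d\mu$ and $\gamma=h^{3/2}$. We have $z_+=(z+|z|)/2$, and $(a^2+|w|^2)/2\ge|a||w|$ with equality after rescaling the neuron. Hence $\sqrt nf_\theta$ is a linear function plus $K\mu$, with $\mu$ finitely supported on $\mathbb M$, and its smallest penalty is $\gamma\|\mu\|_1$.

Let $\mu_0$ correspond to $\sqrt nf_0$, and put $\nu=\mu-\mu_0$ and $e=\sqrt n(f_\theta-f_0)$. Up to a constant, the white noise objective is
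$$F(e)=W(e)-\tfrac12\|e\|^2-\gamma\|\mu\|_1 .$$
A3 says that $\gamma\sqrt n=o(k)$, so $\gamma\|\mu_0\|_1=o(k)$. The function $\pi(z)=\frac12T_x(f_0(x)+z\sqrt{k/n})$ is finite and convex, with convex conjugate
$$\Lambda(\xi)=\sup\{F(e)+\xi k^{-1/2}e(x)\}-\sup F .$$
Linear functions are orthogonal to even ones. They therefore decouple and contribute $O_P(k^{-1/2})$ to $\Lambda(\xi)$. We omit them until A.6. Thus $e=K\nu$ and $W(e)=\int\zeta\,d\nu$, where $\zeta(u)=W(\beta_u)$.

**The operator $K$.** By the Funk–Hecke formula, $K$ multiplies harmonics of even degree $\ell$ by a constant times
$$(-1)^{\ell/2+1}\,\Gamma\big(\tfrac{\ell-1}2\big)\big/\Gamma\big(\tfrac{\ell+d+2}2\big).$$
Put $A=|K|^{-1}$, $\Xi=KA$ and $s=(d+3)/2$. Then $\Xi$ is an isometric involution, $A$ has a smooth symbol of order $s$, and $\|K^{-1}\phi\|=\|A\phi\|\asymp\|\phi\|_{H^s}$. The Gaussian field $\zeta$ has $C^1$ paths.

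**Scales.** Fix a smooth nonincreasing $\varphi$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Let $\Phi_t$ be the multiplier $\varphi(t\ell)$, and let $\Pi_t=\Phi_t-\Phi_{2t}$. In sums over scales, $t=\tau h$ with $\tau$ a power of two. The number $\epsilon\le1$ is also a power of two.

A *$t$-bump* centred at $u$ is a function with $|\nabla^j\phi(v)|\le C_{j,N}t^{-j}(1+\mathrm{dist}(u,v)/t)^{-N}$ for all $j,N$. A *cutoff* for $B(u,r)$ is an $r$-bump with values in $[0,1]$ that equals 1 on $B(u,r)$ and is supported in $B(u,2r)$. We use four standard facts.

**(T1)** For $j\in\mathbb Z$, the kernel of $A^j\Pi_t$ is $t^{-d-js}$ times a $t$-bump in either variable, centred at the other. A derivative in the other variable costs a factor $1/t$. The same holds for $\Phi_t$ with $j=0$. This is the localization of smooth multipliers (Dai and Xu, 2013, Section 2.6). Since $\Pi_t$ annihilates constants, $\|A^j\Pi_t\beta\|_\infty\lesssim t^{1-js}\|\beta\|_{\rm Lip}$.

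**(T2)** Every $t$-bump satisfies
$$\|A\phi\|\lesssim t^{-3/2},\qquad\|A^2\phi\|_1\lesssim t^{-3},\qquad|\langle A^2\phi,\beta\rangle|\lesssim t^{-2}\|\beta\|_{\rm Lip}.$$
This follows by summing (T1) over scales, moving powers of the Laplacian onto $\phi$ at scales below $t$.

**(T3)** Let $r\le r_0(d)$, let $\omega$ be a cutoff for $B(u,r)$, and put $A_r=(A^2+r^{-2s})^{1/2}$. Let $\phi_u$ be the affine Taylor polynomial of $\phi$ in normal coordinates at $u$. The embedding $H^s\subset C^{1,1/2}$ and rescaling to a unit ball give
$$\sup_{B(u,2r)}|\phi-\phi_u|\lesssim r^{3/2}\|A\phi\|,\qquad\|A_r(\omega\phi)\|\lesssim\|A\phi\|+r^{-s}\|\phi\|_{L^2(B(u,2r))}.$$
Consequently $\|A_r(\omega(\phi-\phi_u))\|\lesssim\|A\phi\|$. If each point lies in the supports of at most $N$ functions $\phi_i$, then $\|A\sum\phi_i\|^2\lesssim N\sum\|A\phi_i\|^2$, by Cauchy–Schwarz in the Sobolev–Slobodeckij norm.

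**(T4)** Let $t\le h$ and $p>d$. If a random function satisfies $\|Z(v)\|_{(p)}+t\|\nabla Z(v)\|_{(p)}\le a$ for all $v$, then
$$\Big\|\sup_{B(u,2h)}|Z|\Big\|_{(p)}\lesssim a\,\tau^{-d/p}.$$
This is Morrey's inequality on $O(\tau^{-d})$ balls of radius $t$.

### A.2 The fit to pure noise and the constant

For $e=K\nu$ put
$$F^0(e)=W(e)-\tfrac12\|e\|^2-\gamma\|\nu\|_1,\qquad\mathcal E(e)=\|e\|^2+\gamma\|\nu\|_1.$$

**Lemma 1.** *There are random variables $Y_\epsilon$ with $\|Y_\epsilon\|_{(2)}\lesssim\epsilon\sqrt k$ such that, for all $e=K\nu$,*
$$|W((1-\Phi_{\epsilon h})e)|\le C\epsilon^{1/2}\gamma\|\nu\|_1+Y_\epsilon\|e\|.$$

*Proof.* For $t\le h$ we have
$$\|\Pi_t\zeta(u)\|_{(p)}\lesssim\gamma\tau,\tag{1}$$
because its standard deviation is $O(t^{3/2})$. Write $W(\Pi_te)=\langle\Pi_t\zeta,\Phi_{t/2}\nu\rangle$. The region where $|\Pi_t\zeta|\le\gamma\tau^{1/2}$ contributes at most $C\gamma\tau^{1/2}\|\nu\|_1$.

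By (1) with large $p$, the $L^2$ norm of $\Pi_t\zeta$ on the remaining region is $O(\gamma\tau^{s+1})$ in $L^2(\mathbb P)$. Also $\|\Phi_{t/2}\nu\|\lesssim t^{-s}\|e\|$ and $\gamma h^{-s}=\sqrt k$. Sum over $t<\epsilon h$. $\square$

Taking a small fixed $\epsilon$ gives
$$|W(e)|\le\tfrac14\mathcal E(e)+Y\quad\text{for all }e,\qquad\mathbb EY\lesssim k.\tag{2}$$
By weak-* compactness, $F^0$ has a maximizer $e^0=K\nu^0$ over all finite signed measures. Strong concavity, and optimality along the ray through $e^0$, give
$$F^0(e^0)-F^0(e)\ge\tfrac12\|e-e^0\|^2,\qquad W(e^0)=\mathcal E(e^0),\qquad F^0(e^0)=\tfrac12\|e^0\|^2.\tag{3}$$
In particular $\mathbb E\,\mathcal E(e^0)\lesssim k$.

Let $R$ be multipliers that are uniformly bounded on $L^2$ and on measures, with $|1-R(\ell)|\lesssim\epsilon^2h^2(1+\ell)^2$. Splitting $(1-R)e^0$ at scale $\epsilon'h$ and applying Lemma 1 gives
$$k^{-1}\mathbb E|W((1-R)e^0)|\lesssim\epsilon'^{1/2}+\epsilon^2\epsilon'^{-2-d/2}.$$
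Hence
$$\lim_{\epsilon\to0}\limsup_{h\to0}k^{-1}\mathbb E|W((1-R)e^0)|=0.\tag{4}$$

Let $P_a=\exp(ah^2\Delta)$ for $a>0$. A *local field* is built from the fields $k^{-1/2}P_a\Xi W$ by finitely many operations of three kinds: taking linear combinations, applying some $P_a$, and composing with a smooth odd function with bounded derivatives. The recipe, including all its parameters, must not depend on $h$. By induction, a local field $y$ is odd in $W$, is rotation equivariant, and satisfies $\mathbb E\|y\|^2+h^2\mathbb E\|\nabla y\|^2=O(1)$.

**Lemma 2.** *For each $\delta'>0$ there is a local field $y$ with $\limsup_{h\to0}\mathbb E\|k^{-1/2}e^0-\Xi y\|^2\le\delta'$.*

*Proof.* Let $P=P_{\delta^2}$ and $\rho(z)=\sqrt{z^2+\delta^2}-\delta$. Let $e_\delta$ maximize over $L^2(\mathbb M)$ the function
$$F_\delta(e)=\langle PW,e\rangle-\tfrac12\|e\|^2-k\int\rho(\gamma k^{-1}K^{-1}Pe).$$
The operator $P$ contracts $\|\cdot\|$ and $\|\cdot\|_1$, and $|z|-\delta\le\rho(z)\le|z|$. Therefore
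$$F_\delta(e_\delta)\le F^0(Pe_\delta)+\delta k,\qquad F_\delta(e^0)\ge F^0(e^0)-W((1-P)e^0).$$
Strong concavity gives $\frac12\|e^0-e_\delta\|^2\le\delta k+W((1-P)e^0)$. By (4), it suffices to approximate $y_\delta=k^{-1/2}\Xi e_\delta$ for fixed $\delta$.

This field solves
$$y+\mathsf B\rho'(\mathsf By)=k^{-1/2}P\Xi W,\qquad \mathsf B=h^sAP.$$
The norm of $\mathsf B$ is bounded uniformly in $h$, and $0\le\rho''\le1/\delta$. Gradient iteration with a small fixed step is therefore a contraction in $L^2$, uniformly in $h$. So a fixed number of steps from zero approximates $y_\delta$ to any given accuracy in mean square.

Finally, $\mathsf B$ is within $o(1)$ in operator norm of $\psi(-h^2\Delta)$, where $\psi(z)=cz^{s/2}e^{-\delta^2z}$. By Stone–Weierstrass, $\psi$ is a uniform limit on $[0,\infty)$ of combinations of functions $e^{-az}$, $a>0$. Replacing $\mathsf B$ in the iteration by the corresponding combination of the $P_a$ gives a local field. $\square$

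With the gradient bound for local fields, Lemma 2 gives, for $R$ as in (4),
$$\lim_{\epsilon\to0}\limsup_{h\to0}k^{-1}\mathbb E\|(1-R)e^0\|^2=0.\tag{5}$$

**Lemma 3.** *As $h\to0$, $k^{-1}\mathbb E\|e^0\|^2\to V\in(0,\infty)$ and $k^{-1}\mathbb EW(e^0)\to L:=\frac{d+3}3V$.*

*Proof.* We first show that $\mathbb E\|y\|^2=\mathbb Ey(o)^2$ converges for each local field, where $o\in\mathbb M$ is fixed. Use the coordinates $z\mapsto\exp_o(hz)$. The rescaled heat kernels converge to Euclidean ones, both pointwise and in total variation.

The finitely many Gaussian fields from which $y$ is built thus have converging covariances, and their rescaled gradients have bounded moments. They converge jointly in law, locally uniformly. In a Skorokhod coupling they converge in $L^2(\mathbb P)$ at each $z$, with uniformly bounded second moments. Each of the three operations preserves this property, which proves the claim. Lemma 2 now shows that $V$ exists.

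By (3), the function $\mathcal G(\gamma)=\mathbb E\sup F^0$ satisfies
$$\mathcal G(\gamma)=\big(\tfrac V2+o(1)\big)k,\qquad k=\gamma^{-2d/3}.$$
Let $e$ be the projection of $W$ onto degrees at most $1/(Dh)$, a space of dimension $N\asymp(Dh)^{-d}$. Using $\|\nu\|_1\le\|Ae\|$, we get $\mathbb EF^0(e)\ge N(\frac12-CD^{-3/2})$. A large fixed $D$ shows that $V>0$.

For $|r|<1$, using $e^0$ as a competitor gives $\mathcal G((1+r)\gamma)\ge\mathcal G(\gamma)-r\gamma\mathbb E\|\nu^0\|_1$. Thus
$$r\,k^{-1}\gamma\,\mathbb E\|\nu^0\|_1\ge\tfrac V2\big(1-(1+r)^{-2d/3}\big)+o(1).$$
Letting $r\to0$ from both sides gives $k^{-1}\gamma\mathbb E\|\nu^0\|_1\to dV/3$. Conclude with $W(e^0)=\mathcal E(e^0)$. $\square$

### A.3 The response at coarse scales

On $\mathbb S$ define
$$\Omega_tf(u)=c_t\int\varphi(2|u-v|^2/t^2)f(v)\,dv,$$
with $c_t$ chosen so that $\Omega_t$ fixes linear functions. A *smoother of level $\epsilon$* is $R=\Omega_{\epsilon h}$ or $R=\Phi_{\epsilon h}$. Both $R$ and $R^2$ satisfy the conditions of (4), and $|\nabla^jR\beta_x|\lesssim(\epsilon h)^{1-j}$ for $j\ge1$.

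Put $q_x=k^{-1/2}K^{-1}R\beta_x$, so that $\langle q_x,e\rangle=k^{-1/2}Re(x)$ for even $e$. The kernel of $R$ has $L^2$ norm $O((\epsilon h)^{-d/2})$, and summing (T1) gives $\|AR\beta_x\|_\infty\lesssim(\epsilon h)^{1-s}$. Hence
$$\|q_x\|\le C_\epsilon,\qquad\|\Xi q_x\|_\infty\le C_\epsilon h^{-1/2}.\tag{6}$$
We write $Z\approx Z'$ if $\lim_{\epsilon\to0}\limsup_n\mathbb E[|Z-Z'|\wedge1]=0$, where the expectation includes $X_0$.

**Lemma 4.** *Let $e_n$ be a random continuous function, determined by $W$ and by auxiliary randomness independent of $(W,X_0)$. Suppose that $\|e_n-e^0\|^2=o_P(k)$. Let $e_n^\xi$ be its value when $W$ is replaced by $W+\xi q_{X_0}$, and put $Z_n=k^{-1/2}e_n(X_0)$. Then, for each $\xi$,*
$$k^{-1/2}e_n^\xi(X_0)\approx\langle q_{X_0},e_n^\xi\rangle\approx Z_n+L\xi.$$
*Moreover, the conditional law of $Z_n$ given $X_0$ converges weakly in probability to $\mathcal N(0,V)$.*

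*Proof.* Fix $\epsilon$, a local field $y$, and a second smoother $R'$ of fixed level, with kernel $q'_x$. Put
$$H=R'\Xi y(x)=\sqrt k\,\langle\Xi q'_x,y\rangle.$$
Let $\mathrm D$ denote the derivative with respect to $W$. By induction, $\sqrt k\,\mathrm Dy[g]$ is a finite sum of terms $\mathcal Lg$, and $k\,\mathrm D^2y[g,g']$ is a finite sum of terms $\mathcal L_0(\mathcal L_1g\cdot\mathcal L_2g')$. Each of these operators is a composition of heat operators and multiplications by uniformly bounded functions. It and its adjoint are therefore uniformly bounded on $L^2$ and $L^\infty$. By (6), deterministically,
$$\|\mathrm DH\|=O(1),\qquad\|\mathrm D^2H\|_{\rm op}=O(k^{-1/2}h^{-1/2})=O(h^{(d-1)/2})\to0.$$

The second-order Poincaré inequality (Nourdin et al., 2009) bounds the Wasserstein distance from $H$ to the normal law with the same mean and variance by
$$C\,\big\|\|\mathrm DH\|\big\|_{(4)}\,\big\|\|\mathrm D^2H\|_{\rm op}\big\|_{(4)}\big/\mathrm{sd}(H).$$
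That distance is also at most $2\,\mathrm{sd}(H)$, so it tends to zero. By oddness and rotation invariance, the normal law is $\mathcal N(0,\mathbb E\|R'y\|^2)$.

Taylor's formula and the Gaussian Poincaré inequality for $\mathrm DH[q_x]$ give
$$H(W+\xi q_x)=H(W)+\xi\,\mathbb E\,\mathrm DH[q_x]+o_P(1).$$
The slope equals $\mathbb E[HW(q_x)]$. It does not depend on $x$, so averaging over $x$ identifies it as $k^{-1/2}\mathbb E\langle R'\Xi y,RW\rangle$.

We now transfer these statements to $e_n$, keeping $\epsilon$ fixed and taking $x=X_0$. With $R'=R$, Lemma 2 lets us make $\langle q_{X_0},e_n\rangle-H$ arbitrarily small in probability by the choice of $y$. With $R'$ of sufficiently small level, the same holds for $Z_n-H$. By Lemma 3, this proves the normal limit.

The shifted law of $(X_0,W)$ has a density with $L^2$ norm $\exp(\xi^2\|q_x\|^2/2)\le C_{\epsilon,\xi}$. Both approximations therefore also hold after the shift. Since $\mathbb E\|RW\|^2\le C_\epsilon k$, the two slopes can be made arbitrarily close to $k^{-1}\mathbb EW(R^2e^0)$ and $k^{-1}\mathbb EW(Re^0)$, respectively.

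Finally let $\epsilon\to0$. Both slopes tend to $L$ by (4) and Lemma 3, and $\langle q_{X_0},e_n\rangle\approx Z_n$ by (5). $\square$

### A.4 The arrangement of the active neurons

A *tilt* is a deterministic function $\beta$ on $\mathbb M$ with $\|\beta\|_{\rm Lip}\le h^{1/2}$. For a finite set $U\subset\mathbb M$, let
$$G(\beta)=\max_{\operatorname{supp}\mu\subset U}\Big\{F(K\nu)+\int\beta\,d\nu\Big\},\qquad \nu=\mu-\mu_0.$$
From now on $\mu$, $\nu$ and $e$ refer to the maximizer, and $S=\operatorname{supp}\mu$. The function
$$\eta=\zeta+\beta-K^2\nu$$
satisfies $|\eta|\le\gamma$ on $U$ and $\eta=\gamma\operatorname{sign}\mu$ on $S$.

**Choice of $U$.** Split $\zeta+\beta$ into a low-pass part and a remainder bounded by $\gamma/2$, and compare the maximizer with $\mu=0$. This bounds $\|\mu\|_1$, and hence $\|\eta\|_{\rm Lip}$, by a polynomial in $\|\zeta\|_{\rm Lip}$. Its coefficients depend on $n$, but not on $U$ or $\beta$. The same bound holds for the maximizer $\bar\mu$ over all measures, whose value we call $\bar G(\beta)$. By concavity,
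$$0\le\bar G(\beta)-G(\beta)\le(\|\eta\|_\infty-\gamma)_+\|\bar\mu\|_1.$$
For each $n$ we can therefore fix $U$ so fine that, for all tilts,
$$\big\|\|\eta\|_\infty\big\|_{(n)}\le2\gamma,\qquad\mathbb E[\bar G(\beta)-G(\beta)]\le1/n.\tag{7}$$
The bounds below hold for large $n$, uniformly over tilts.

**Derivatives.** Since $K$ is injective, this is a lasso problem of full column rank, and $\zeta|_U$ has a density. Thus $e$ is a Lipschitz, piecewise affine function of $W$. Almost surely $\mathrm De=J$, the orthogonal projection onto $\mathrm{span}\{\beta_u:u\in S\}$. The second derivative of $G$ in direction $\phi$ is almost surely $\|\phi\|_S^2$, where
$$\|\phi\|_S=\min\{\|A\phi'\|:\phi'=\phi\text{ on }S\}.$$
For smooth deterministic $\phi$ this equals $\|JK^{-1}\phi\|$, and Stein's identity gives
$$\mathbb E\|\phi\|_S^2=\mathbb E\Big[W(K^{-1}\phi)\int\phi\,d\nu\Big].\tag{8}$$
The definition of $\eta$ gives
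$$\int\phi\,d\nu=W(K^{-1}\phi)+\langle A^2\phi,\beta\rangle-\langle A^2\phi,\eta\rangle.\tag{9}$$
By (T2) and (7), every deterministic $t$-bump with $t\le h$ therefore satisfies
$$\Big\|\int\phi\,d\nu\Big\|_{(p)}\lesssim\gamma t^{-3}.\tag{10}$$

Put $m(u)=\gamma(|\mu|+|\mu_0|)(B(u,h))$, and define $m'(u)$ likewise with radius $2h$.

**Lemma 5 (local weight).** *For every $p$,*
$$\|m(u)\|_{(p)}\lesssim1+\gamma\sum_{j\ge1}2^{-j}|\mu_0|(B(u,2jh)).$$

*Proof.* Let $\omega$ be a cutoff for $B(u,h)$. The optimality conditions give
$$\gamma\int\omega^2d|\mu|=\int\omega^2\eta\,d\mu_0+\int\omega^2\Phi_h\eta\,d\nu+\sum_{t<h}I_t,\qquad I_t=\int\omega^2\Pi_t\eta\,d\nu.$$
We bound $I_t$ in two ways.

First, $|I_t|\le\|\eta\|_\infty\|\Pi_t(\omega^2\nu)\|_1$. For each $v$, the function $\Pi_t(v,\cdot)\omega^2$ is $t^{-d}(1+\mathrm{dist}(u,v)/h)^{-d-1}$ times a $t$-bump. Integrating (10) over $v$ gives
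$$\|I_t\|_{(p)}\lesssim\tau^{-d-3}.\tag{11}$$
The same argument bounds the $\Phi_h$ term by a constant.

Second, $K_t=K^2\Pi_t$ is positive semidefinite, so $\int\omega K_t(\omega\nu)\,d\nu\ge0$. Hence
$$I_t\le\int\omega\,\big[\omega\,\Pi_t(\zeta+\beta)+r_t\big]\,d\nu,\qquad r_t(v)=\int K_t(v,v')\big(\omega(v')-\omega(v)\big)\,\nu(dv').$$
The last integrand is $t^3\tau$ times a $t$-bump in $v'$. Its gradient in $v$ is $t^2\tau$ times one. So (10) gives
$$\|r_t(v)\|_{(p)}+t\|\nabla r_t(v)\|_{(p)}\lesssim\gamma\tau.$$
The field $\Pi_t(\zeta+\beta)$ satisfies the same bound. By (T4) with large $p$,
$$I_t\le\tau^{1/2}Y'_t\,m'(u),\tag{12}$$
where each moment of $Y'_t\ge0$ is bounded uniformly in $t$.

Take the geometric mean of (11) and (12), with weight $\vartheta=1/(4d+16)$ on (11). Hölder's inequality gives
$$\|(I_t)_+\|_{(p)}\lesssim\tau^{1/4}\|m'(u)\|_{(p)}^{1-\vartheta}.$$
Sum over $t$, cover $B(u,2h)$ by boundedly many balls of radius $h$, and apply Young's inequality. This yields
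$$\|m(u)\|_{(p)}\le C+C\gamma|\mu_0|(B(u,2h))+\tfrac12\sup_{v\in B(u,2h)}\|m(v)\|_{(p)}.$$
For fixed $n$ the left side is bounded in $u$, so iterating proves the lemma. $\square$

**Lemma 6 (no large clusters).** *For $p\ge2$, $\|\#(S\cap B(u,h))\|_{(p)}\lesssim1+\|m'(u)\|_{(2p)}$.*

*Proof.* With $\omega$ as before, let $Q=A_h^{-1}\omega K^{-1}$. Its adjoint is uniformly bounded on $L^2$ by (T3), and hence so is $Q$.

Suppose that a measure $\nu'$ on $S\cap B(u,h)$ annihilates the affine functions in normal coordinates. By (T3),
$$\int\phi\,d\nu'=\int\omega(\phi-\phi_u)\,d\nu'\lesssim\|A\phi\|\,\|A_h^{-1}\nu'\|.$$
By duality, $\|K\nu'\|\lesssim\|QK\nu'\|$. These measures form a subspace of codimension at most $d+1$. Therefore
$$\#(S\cap B(u,h))\le d+1+CN,\qquad N:=\|QJ\|_{\rm HS}^2.$$

Put $\Psi=Q^*Qe$. Then $\operatorname{tr}\mathrm D\Psi=N$ and $\|\mathrm D\Psi\|_{\rm HS}\lesssim\sqrt N$. Meyer's inequality for the Gaussian divergence (Nualart, 2006, Section 1.5) states that
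$$\|W(\Psi)-\operatorname{tr}\mathrm D\Psi\|_{(p)}\lesssim\big\|\|\Psi\|\big\|_{(p)}+\big\|\|\mathrm D\Psi\|_{\rm HS}\big\|_{(p)}.$$
Summing over harmonics gives $\|A_h^{-1}\delta_v\|+h\|\nabla_vA_h^{-1}\delta_v\|\lesssim\gamma$. It follows that $\|\Psi\|\lesssim m'(u)$. Moreover,
$$W(\Psi)=\int\omega(v)\,W(Q^*A_h^{-1}\delta_v)\,\nu(dv),$$
so (T4) gives $\|W(\Psi)\|_{(p)}\lesssim\|m'(u)\|_{(2p)}$. Altogether $\|N\|_{(p)}\lesssim\|m'(u)\|_{(2p)}+\|N\|_{(p)}^{1/2}$. Since $N\lesssim\#U$ is bounded, the claim follows. $\square$

**Lemma 7 (no large holes).** *If $D\ge1$ and $r=Dh\le r_0$, then $\mathbb P(S\cap B(u,r)=\emptyset)\lesssim D^{-p}$ for every integer $p\ge1$.*

*Proof.* Rescale $p$ fixed nonzero smooth functions with disjoint supports to $r$-bumps $\phi_1,\dots,\phi_p$ supported in $B(u,r)$. By scaling of the Sobolev norm, the Gaussian vector $(r^{3/2}W(K^{-1}\phi_i))_{i\le p}$ has covariance bounded below. It therefore has a bounded density.

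Suppose that the ball contains no point of $S$ and that $\|\eta\|_\infty\le D^{1/2}\gamma$. Then $\int\phi_i\,d\mu=0$ for all $i$. By (9) and (T2), the vector lies in a deterministic cube of side $CD^{1/2}\gamma r^{-3/2}=C/D$. This has probability $O(D^{-p})$. So does the event $\|\eta\|_\infty>D^{1/2}\gamma$, by (7). $\square$

### A.5 Fine scales and the proof of Theorem 1

Call $x$ *regular* if no atom of $\mu_0$ lies on the equator $\{u:u\cdot x=0\}$. Almost every $x$ is regular. On a fixed neighbourhood of the equator of a regular $x$, A2 and A3 bound the second term in Lemma 5 by
$$C\gamma\sqrt n\,\big(h^d+2^{-c(x)/h}\big)\to0.$$
On that neighbourhood, Lemmas 5 and 6 thus give bounded moments for large $n$.

**Lemma 8.** *For regular $x$ and $n\ge n_0(x)$, uniformly over tilts,*
$$\mathbb E\|\beta_x-\Omega_{\epsilon h}\beta_x\|_S^2\lesssim\epsilon^{1/4}k.$$

*Proof.* We have $\beta_x-\Omega_{\epsilon h}\beta_x=\sum_{t\le\epsilon h}b^t$, where $b^t=(\Omega_{t/2}-\Omega_t)\beta_x$. By Minkowski's inequality it suffices to prove that $\mathbb E\|b^t\|_S^2\lesssim\tau^{1/4}k$.

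Since $\Omega_t$ fixes linear functions, $b^t$ is supported in $\{|u\cdot x|\le t\}$. It satisfies $|\nabla^jb^t|\lesssim t^{1-j}$ for $j\ge0$. A partition of unity gives $b^t=\sum_ib_i$, where each $b_i/t$ is a $t$-bump supported in a ball of radius $t$, and these balls have bounded overlap.

Choose a maximal $h$-separated set of points $u_c$ on the equator, and assign each $b_i$ to a nearest one. This gives $O(h^{1-d})$ *cells* $c$. Each has $O(\tau^{1-d})$ pieces, all supported in $B_c=B(u_c,Ch)$. Put
$$b_c=\sum_{i\in c}b_i,\qquad\mathcal P_c=\sum_{i\in c}\|b_i\|_S^2.$$
By (8), (T2) and Lemma 5,
$$\mathbb E\mathcal P_c\lesssim\mathbb E\Big[\max_{i\in c}|W(K^{-1}b_i)|\cdot t\,|\nu|(B_c)\Big]\lesssim h^{-1}\tau^{1/2}\sqrt{\log(2/\tau)}.\tag{13}$$

Let $D=D_0\tau^{-1/(8d+8)}$ and $r=Dh$, with $D_0$ a large constant. If $r\le r_0$, place $d+1$ balls of radius $c_1r$ at the vertices of a regular simplex with centre $u_c$ and circumradius $r$, in normal coordinates. Here $c_1(d)$ is so small that any choice of one point from each ball is a uniformly nondegenerate simplex. For large $D_0$, these balls miss $B_c$.

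Call $c$ *good* if $\#(S\cap B_c)\le D$ and, when $r\le r_0$, $S$ meets each of the $d+1$ balls. By Lemmas 6 and 7 with $p=8(d+1)^2$, a cell is bad with probability $O(\tau^{d+1})$.

*Bad cells.* We have $\|Ab_i\|^2\lesssim1/t$. The overlap bound in (T3) gives
$$\mathbb E\Big\|\sum_{c\text{ bad}}b_c\Big\|_S^2\lesssim h^{1-d}\,\tau^{d+1}\,\tau^{1-d}/t=\tau k.$$

*Good cells.* At most $CD$ pieces of a good cell are nonzero on $S$, so $\|b_c\|_S^2\lesssim D\mathcal P_c$. We claim that
$$\Big\|\sum_{c\text{ good}}b_c\Big\|_S^2\lesssim D^d\sum_{c\text{ good}}\|b_c\|_S^2.\tag{14}$$
If $r>r_0$ there are only $O(D^d)$ cells, and this is Cauchy–Schwarz.

Otherwise let $\phi_c$ attain the minimum that defines $\|b_c\|_S$. It vanishes at a point of each of the $d+1$ balls. By (T3), its affine Taylor polynomial is $O(r^{3/2}\|A\phi_c\|)$ at these points, and hence throughout $B(u_c,2r)$. The same bound then holds for $\phi_c$ itself.

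Let $\omega_c$ be a cutoff for $B(u_c,r)$. By (T3), $\|A(\omega_c\phi_c)\|\lesssim\|b_c\|_S$. Moreover $\omega_c\phi_c=b_c$ on $S$, and the supports of the $\omega_c$ overlap $O(D^d)$ times. The overlap bound proves (14).

By (13) and (14), the good cells contribute at most $CkD^{d+1}\tau^{1/2}\sqrt{\log(2/\tau)}\lesssim k\tau^{1/4}$ in expectation. $\square$

**Proof of Theorem 1.** Let $e_n$ be the maximizer for the zero tilt. We have $|F-F^0|\le\gamma\|\mu_0\|_1=o(k)$, so (3) and (7) give $\|e_n-e^0\|^2=o_P(k)$. The same holds for $\sqrt n(\hat f-f_0)$ in place of $e_n$. Hence
$$\sqrt{n/k}\,\big(\hat f(X_0)-f_0(X_0)\big)=Z_n+o_P(1).$$

Take $R=\Omega_{\epsilon h}$ and $x=X_0$, and write $b=\beta_x-R\beta_x$. Shifting $W$ by $\xi q_x$ has the same effect as the tilt $\xi k^{-1/2}R\beta_x$. We first move to that tilt and then apply Taylor's formula in direction $b$:
$$\begin{aligned}G(\xi k^{-1/2}\beta_x)-G(0)={}&\int_0^\xi\langle q_x,e_n^{\xi'}\rangle\,d\xi'+\xi\big(k^{-1/2}e_n^\xi(x)-\langle q_x,e_n^\xi\rangle\big)\\&+\frac1k\int_0^\xi(\xi-\xi')\|b\|_{S(\xi')}^2\,d\xi'.\end{aligned}$$
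Here $S(\xi')$ is the support for $k^{-1/2}(\xi R\beta_x+\xi'b)$. This function has Lipschitz norm $O(h^{d/2})$, so it is a tilt for large $n$.

The first integrand is monotone in $\xi'$, so Lemma 4 shows that the first term is $\approx\xi Z_n+L\xi^2/2$. The second term is $\approx0$ by Lemma 4. The third is $\approx0$ by Lemma 8, applied at almost every $x$. The left side does not depend on $\epsilon$, and by (7) it equals $\Lambda(\xi)+o_P(1)$. Therefore, for each $\xi$,
$$\Lambda(\xi)-\xi Z_n\to\tfrac12L\xi^2\quad\text{in probability.}$$

By convexity, this convergence is locally uniform, and the convex conjugates converge as well. Thus $2\pi(Z_n+z)\to z^2/L$ locally uniformly in probability. Since $V/L=3/(d+3)$, this proves (ii). It also gives
$$T_{X_0}(f_0(X_0))=2\pi(0)=Z_n^2/L+o_P(1),$$
and (i) follows from the conditional normal limit in Lemma 4. $\square$

### A.6 Proof of Theorem 2

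Sections A.2 and A.3 did not use the special form of $\mu^*$. We now restore the linear part of $e$ and count it among the low frequencies. This changes $e^0$ by $O_P(1)$ in norm. The objective is
$$F_n(e)=W_n(e)-\tfrac12\|e\|_n^2-\gamma\|\mu\|_1,$$
where $W_n(e)=n^{-1/2}\sum_i\varepsilon_ie(X_i)$ and $\|e\|_n^2=n^{-1}\sum_ie(X_i)^2$. The lower bound on $\lambda$ says that $k^2=o(nh)$.

*Step 1: coupling.* Let $\epsilon_n\asymp1/\log n$. Let $\mathcal H$ consist of the linear functions and the even harmonics of degree at most $2/(\epsilon_nh)$, and let $\Sigma$ be the empirical Gram operator on $\mathcal H$. By the addition formula,
$$\mathbb E\|\Sigma-I\|_{\rm HS}^2\le(\dim\mathcal H)^2/n\lesssim h\log^{2d}n.$$
So we may restrict to designs with $\|\Sigma-I\|_{\rm op}\le h^{1/3}$.

Define $W=\Sigma^{-1/2}W_n$ on $\mathcal H$, and extend it independently to a white noise. The data are a function of $W$ and of randomness independent of $W$. The functional $W_n-W$ has norm $o_P(\sqrt k)$ on $\mathcal H$.

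*Step 2: comparison of the objectives.* We have $\|\Pi_t\beta_u\|\lesssim t^{3/2}$ and $\|\Pi_t\beta_u\|_\infty\lesssim t$. For $p\ge4$, Rosenthal's inequality gives
$$\|W_n(\Pi_t\beta_u)\|_{(p)}\lesssim t^{3/2}+n^{-1/4}t\lesssim\gamma\tau.$$
This is (1), so Lemma 1 and (2) also hold for $W_n$. On $\mathcal B_M=\{e:\mathcal E(e)\le Mk\}$, Step 1 and Lemma 1 at level $\epsilon_n$ give $\sup|W_n-W|=o_P(k)$.

Splitting at scale $h$ shows that, on $\mathcal B_M$,
$$\|e\|_\infty\lesssim\sqrt k\|e\|+h\|\nu\|_1\le C_Mkh^{-1/2}.$$
Symmetrization and the contraction principle then give
$$\mathbb E\sup_{\mathcal B_M}\big|\|e\|_n^2-\|e\|^2\big|\le C_M\frac k{\sqrt{nh}}\,\mathbb E\sup_{\mathcal B_M}|W_n|=o(k).\tag{15}$$
Hence $\sup_{\mathcal B_M}|F_n-F^0|=o_P(k)$.

For large $M$, (2) shows that $F^0\le-k$ on $\{\mathcal E=Mk\}$ with probability close to one. Since $F_n(0)=o(k)$, concavity along rays then places every maximizer of $F_n$ in $\mathcal B_M$. Let $e_n$ be a measurably chosen maximizer of finite width. By (3), $\|e_n-e^0\|^2=o_P(k)$, so Lemma 4 applies to $e_n$.

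*Step 3: competitors.* Take $R=\Phi_{\epsilon h}$, so that $q_x\in\mathcal H$ for large $n$. Shifting $W$ by $\xi q_x$ adds $\xi\langle\Sigma^{-1/2}q_x,e\rangle_n$ to $F_n$. This inner product equals $\langle q_x,\mathcal Ce\rangle$, where $\mathcal C$ is a contraction from $\|\cdot\|_n$ to $(\mathcal H,\|\cdot\|)$ that equals $\Sigma^{1/2}$ on $\mathcal H$.

By (5) and (15), the function $(1-\Phi_{\epsilon_nh})e_n$ is $o_P(\sqrt k)$ in both norms. Therefore $\|\mathcal Ce_n-e_n\|=o_P(\sqrt k)$, and so $\langle q_{X_0},\mathcal Ce_n-e_n\rangle=o_P(1)$. For fixed $\epsilon$ this remains true after the shift, by the density bound in the proof of Lemma 4.

Thus the monotone function $g(\xi)=\langle\Sigma^{-1/2}q_{X_0},e_n^\xi\rangle_n$ satisfies $g(\xi)\approx Z_n+L\xi$. So does $z_\xi=k^{-1/2}e_n^\xi(X_0)$. Using $e_n^\xi$ as a competitor in the constrained problem, the envelope theorem gives
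$$\pi(z_\xi)\le F_n(e_n)-F_n(e_n^\xi)=\xi g(\xi)-\int_0^\xi g(\xi')\,d\xi'\approx\tfrac12L\xi^2.$$
Apply this on a wide and fine finite grid of values of $\xi$. With high probability, two neighbouring grid points near $-Z_n/L$ have $z_\xi$ on opposite sides of zero. Convexity of $\pi$ yields
$$T_{X_0}(f_0(X_0))=2\pi(0)\le Z_n^2/L+o_P(1).$$
The conditional normal limit in Lemma 4 completes the proof. $\square$

**Comments on the assumptions.** A1 makes $\mathrm D^2H$ vanish in Lemma 4. For $d=1$ the equator is a single point of $\mathbb M$, and this averaging is absent. The form of $\mu^*$ in A2 is used only to bound the local weight near the equator in Lemma 8. A3 makes the penalty of the true function negligible against $k$, which is why $f_0$ does not appear in the limit.
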